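# THE CONVEX INVISCID LIMIT OF MEASURE VALUED OPTIMAL CONTROL FOR THE TWO-DIMENSIONAL STATIONARY NAVIER–STOKES EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study velocity tracking for the stationary Navier–Stokes system with the no-slip condition in a smooth bounded planar domain. The forcing is integrable, and the controls are Borel measures acting in the whole domain. For data of any size, we prove that as the viscosity tends to zero the minimal cost converges to the value of an explicit convex problem, and that all cluster points of global minimizers solve this problem. Its first order conditions are necessary and sufficient for global optimality. The main step concerns the state equation: every smooth stationary Euler–Reynolds subsolution with compactly supported velocity is a weak limit of smooth no-slip Navier–Stokes flows whose forces converge strongly in $L^1$.

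**Key words.** Navier–Stokes equations, measure controls, vanishing viscosity, Reynolds stress, convex duality, global optimality

**AMS subject classifications.** 35Q30, 49J45, 49K20, 49N15, 76D55

## 1. Introduction

This paper concerns the behavior as $\nu\to0$ of the problem

$$(\mathrm P_\nu)\qquad \min\ J(y,u)=\frac12\int_\Omega|y-y_d|^2dx+\alpha\|u\|_{\mathbf M},$$

subject to

$$-\nu\Delta y+\operatorname{div}(y\otimes y)+\nabla\mathfrak p=f_0+u,\quad \operatorname{div}y=0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1.1}$$

Throughout, $\Omega\subset\mathbb R^2$ is a bounded domain with $C^\infty$ boundary $\Gamma$, $y_d\in L^2(\Omega)^2$, $f_0\in L^1(\Omega)^2$, and $\alpha>0$. The control belongs to $\mathbf M=M(\Omega)^2$. Its norm is the $\ell^1$, $\ell^2$, or $\ell^\infty$ norm of $(\|u_1\|_{M(\Omega)},\|u_2\|_{M(\Omega)})$, and $\|\cdot\|_*$ is the predual norm on $C_0(\Omega)^2$. The states lie in $W_0^{1,p}(\Omega)^2$ for a fixed $p\in(4/3,2)$.

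Casas and Kunisch [7] introduced this problem in order to obtain sparse actuators, and proved that it has a solution for every $\nu>0$ [7, Theorem 3.1]. Their optimality conditions are local. They also require an invertible linearized state equation, which they verify when $\nu$ is large. The related studies [8, 12] are likewise local and keep $\nu$ fixed. These results do not describe the globally optimal controls at high Reynolds number, where the nonconvex term dominates.

We show that in this regime the problem becomes convex. The limit is

$$(\mathrm P_0)\qquad \min\ J_0(y,R,u)=\frac12\int_\Omega|y-y_d|^2dx+\frac12\operatorname{tr}R(\Omega)+\alpha\|u\|_{\mathbf M},$$

where $y\in H$, $u\in\mathbf M$, $R$ is a finite measure in $\Omega$ with positive semidefinite symmetric values, and

$$\int_\Omega y\otimes y:\nabla\varphi\,dx+\int_\Omega\nabla\varphi:dR+\langle f_0+u,\varphi\rangle=0\qquad\forall\varphi\in\mathcal V(\Omega). \tag{1.2}$$

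The spaces $H$ and $\mathcal V$ are defined below. In terms of $M=y\otimes y+R$, both (1.2) and the tracking cost are affine, and the constraint $M\ge y\otimes y$ is convex.

Theorem 4.3 states that $\min(\mathrm P_\nu)\to\min(\mathrm P_0)$ and that minimizers converge along subsequences. No smallness, regularity, or second order assumption is made. Theorem 5.1 characterizes the solutions of $(\mathrm P_0)$ by the inviscid form of the optimality system of [7], together with a pointwise bound on the adjoint strain and a complementarity relation. One consequence is that the optimal controls tend to zero in norm, for every target, once $\alpha$ exceeds a constant depending only on $\operatorname{diam}\Omega$.

The lower bound by $(\mathrm P_0)$ follows from weak compactness. The difficulty is to produce a prescribed Reynolds stress $R$ at no additional control cost. Convex integration, starting with [10], produces such stresses with weak solutions. See [9, 11, 14] for steady Euler flows and [6, 15] for time-dependent viscous flows. Those constructions control the error in negative norms, whereas $J$ charges its total variation. Moreover, the steady planar case is partly rigid: Choffrut and Székelyhidi [9] proved that the relaxation for bounded flows is strictly smaller than the convex hull. Finally, the test fields in (1.2) vanish near $\Gamma$, so the wall must be able to exert a tangential force of order one as $\nu\to0$.

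Our flows are smooth but not uniformly bounded, and they are assembled from three elements. Thin closed jets carry stress where the fluid is at rest. Streamlines cannot cross in the plane, so stress is passed through moving fluid by the suction in a row of narrow nozzles. Viscous wall jets pass it to the boundary. The result is Theorem 3.2.

Several ingredients are borrowed. Flow through a slit and its edge suction are classical [3], and the wall jet is Glauert's [13]. Bars and lines of principal stress come from the theory of Michell trusses [4]. Our dual problem is a stationary version, with controls, of the one found by Brenier [5] for the Euler equations. For global optimality criteria based on the adjoint state, see also [1].

The proof needs the control to act in all of $\Omega$. It gives no rate of convergence and makes no claim about the dynamical stability of the flows.

We use the following notation.

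- $\mathcal V(U)=\{w\in C_c^\infty(U)^2:\operatorname{div}w=0\}$, and $H$ is the closure of $\mathcal V(\Omega)$ in $L^2(\Omega)^2$.
- $E(v)=\operatorname{div}(v\otimes v)$ and $N_\nu(v)=-\nu\Delta v+E(v)$.
- $x^\perp=(-x_2,x_1)$ and $\nabla^\perp=(-\partial_2,\partial_1)$.
- $\|\cdot\|_q$ is the $L^q$ norm, and $\|\cdot\|$ is the total variation of a measure.

## 2. Analysis of the convective term

A *load* is a compactly supported $\mathbb R^2$-valued measure $g$. It is *balanced* if its resultant $\int dg$ and its moment $\int x^\perp\cdot dg$ vanish. A *stress* is a compactly supported measure with symmetric matrix values.

Gradients are absorbed by the pressure, so we measure errors by

$$[g]_U=\inf\{\|g-\nabla\pi\|_{M(U)}:\ \pi\in L^1(U)\text{ has bounded support}\},\qquad [g]=[g]_{\mathbb R^2}.$$

For a symmetric matrix $T$, let $\Lambda(T)$ be the difference between its largest and smallest eigenvalues. This is a seminorm, so $\int\Lambda(T)$ is defined for every stress.

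For a curve $\gamma$ parametrized by arclength, set $T_\gamma=\gamma'\otimes\gamma'\,\mathcal H^1|_\gamma$. If $\gamma$ is defined on $[0,\ell]$, then

$$\operatorname{div}T_\gamma=\gamma''\,\mathcal H^1|_\gamma+\gamma'(0)\delta_{\gamma(0)}-\gamma'(\ell)\delta_{\gamma(\ell)}. \tag{2.1}$$

A *loop* is a $C^1$, piecewise smooth Jordan curve. Its length is denoted by $|\gamma|$.

**LEMMA 2.1.** *Let $D$ be open and connected and let $K\subset D$ be compact. There are a compact set $K'\subset D$ and a constant $C$ such that every balanced load $g$ in $K$ equals $\operatorname{div}T$ for a stress $T$ in $K'$ with $\|T\|\le C\|g\|$. Under dilations, $C$ scales as a length.*

*Proof.* Suppose first that $D$ is a disc, and fix three noncollinear points in it. A force at $x\in K$ is a combination, with uniformly bounded coefficients, of the directions from $x$ to these points. Apply (2.1) to the corresponding segments and integrate with respect to $g$. This reduces $g$ to a balanced load on the three points, which is carried by the sides of their triangle.

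In general, cover $K$ by a finite connected family of discs in $D$. Split $g$ accordingly, and pass resultants and moments from disc to disc by point forces in the overlaps. □

### 2.1. Stresses in fluid at rest

Let $(s,\tau)$ be smooth orthogonal coordinates and $e=\nabla s/|\nabla s|$. Write $(e\cdot\nabla)e=\kappa\nabla\tau/|\nabla\tau|$. Since $|\nabla\tau|e$ is divergence free,

$$\operatorname{div}(a|\nabla\tau|e\otimes e)=|\nabla\tau|\,\partial_sa\,\nabla s+a\kappa\nabla\tau. \tag{2.2}$$

We may subtract $\nabla(a|\nabla\tau|)$ from this expression. Hence, for $a$ supported in a fixed compact part of the chart,

$$[\operatorname{div}(a|\nabla\tau|e\otimes e)]\le C\big(\|a\|_1+\min\{\|\partial_sa\|,\|\partial_\tau a\|\}\big). \tag{2.3}$$

**LEMMA 2.2.** *Let $Q=\{0<s<1,\ 0<\tau<1\}$ be relatively compact in the chart, let $a>0$ be constant, and set $T_Q=a|\nabla\tau|e\otimes e\,1_Q$. For large $n$ there are loops $\gamma_1,\dots,\gamma_n\subset Q$ and $w\in\mathcal V(Q)$ such that, with $b=a/(2n)$,*

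$$\Big[\operatorname{div}T_Q-b\sum_i\operatorname{div}T_{\gamma_i}\Big]+[\operatorname{div}T_Q-E(w)]+\|w\|_1\le \frac Cn,$$

$$\max\Big\{b\sum_i|\gamma_i|,\ \|w\|_2^2\Big\}\le\int\operatorname{tr}T_Q+\frac Cn,\qquad \|\Delta w\|_1\le n^C .$$

*Proof.* Put $\tau_i=(i-\frac12)/n$, $r=(1-\frac1n)/(2n)$, and $s_0=C_0/n$. The loop $\gamma_i$ consists of two sides $\{\tau=\tau_i\pm r,\ s_0\le s\le1-s_0\}$ and two caps. The lower cap is

$$s=s_0-rq_i\cos t,\qquad \tau=\tau_i+r\sin t,\qquad |t|\le\pi/2,$$

where $q_i$ is the value of $|\nabla s|/|\nabla\tau|$ at $(s_0,\tau_i)$. The upper cap is defined in the same way. For $C_0$ large, the loops have disjoint tubular neighborhoods of width $cn^{-2}$ in $Q$. The length estimate is a Riemann sum estimate.

The curvature of a cap is $(1+O(1/n))|\nabla\tau|/r$. Up to an error $O(n^{-2})$, its load is therefore the constant pressure $a|\nabla\tau|(s_0,\tau_i)$. Subtracting the gradient of a multiple of the indicator function of the region between the cap and its chord moves this pressure to the chord.

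The load of the sides differs from $a\kappa\nabla\tau$ by $a\kappa\nabla(\theta(\tau))$, where $|\theta|\le C/n$ and $\theta(0)=\theta(1)=0$. Subtracting $\nabla(a\kappa\theta(\tau)1_{\{s_0<s<1-s_0\}})$ leaves an error $O(1/n)$. By (2.2), we have thus recovered $\operatorname{div}(T_Q1_{\{s_0<s<1-s_0\}})$ up to $O(1/n)$. By (2.3), the two omitted strips contribute another $O(1/n)$.

Next, let $d$ be the signed distance to a loop $\gamma$ with curvature $k$, and let $\gamma^z=\{d=z\}$. Use as pressure the function $k$, extended along normals and restricted to the strip between $\gamma$ and $\gamma^z$. This gives

$$[\operatorname{div}T_{\gamma^z}-\operatorname{div}T_\gamma]\le C|z|\Big(\operatorname{Var}k+\int_\gamma k^2\Big). \tag{2.4}$$

Fix $G\in C_c^\infty(-1,1)$ with $\int G^2=1$. The jet $w_\gamma=\sqrt{b/t}\,G(d/t)\nabla^\perp d$ is Lipschitz and divergence free. By the coarea formula,

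$$w_\gamma\otimes w_\gamma=b\int G(z)^2\,T_{\gamma^{tz}}\,dz. \tag{2.5}$$

For our loops the parenthesis in (2.4) is $O(n)$. With $t=n^{-3}$, the jets have disjoint supports and their sum satisfies the stated estimates. Its second derivatives are measures whose mass is bounded by a power of $n$. A mollification at a sufficiently small scale gives $w$. □

**LEMMA 2.3.** *Let $Z$ be open, let $T$ be a stress in $Z$, and let $g\in L^1$ satisfy $[\operatorname{div}T-g]<\varepsilon$.*

1. *There are finitely many $b_i>0$ and loops $\gamma_i$, each inside a disc compactly contained in $Z$, such that $[\sum b_i\operatorname{div}T_{\gamma_i}-g]<\varepsilon$ and $\sum b_i|\gamma_i|<\int\Lambda(T)+\varepsilon$.*
2. *There is $w\in\mathcal V(Z)$ such that $[E(w)-g]<\varepsilon$, $\|w\|_1<\varepsilon$, and $\|w\|_2^2<\int\Lambda(T)+\varepsilon$.*

*Proof.* Mollification increases neither $[\,\cdot\,]$ nor $\int\Lambda$, and it converges on $L^1$. So we may assume that $T$ is smooth. We may also take it trace free.

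Put $\rho=\Lambda(T)$, and multiply $T$ by a smooth cutoff of $\rho/\eta$ that vanishes for $\rho\le\eta$ and equals one for $\rho\ge2\eta$. The divergence changes by at most $C\int_{\{\rho<2\eta\}}|\nabla T|$, which tends to zero with $\eta$. Up to a multiple of the identity, the new stress is $\tilde\rho\,e\otimes e$ with $0\le\tilde\rho\le\rho$, and the eigendirections are smooth near its support.

The eigendirections define local orthogonal coordinates. By a partition of unity, the stress is a finite sum of terms $a|\nabla\tau|e\otimes e$ with $a\ge0$ smooth. Approximate $a$ first by a step function of $s$, using the $\partial_\tau$ bound in (2.3). Then approximate it by a step function of both variables, using the $\partial_s$ bound. We obtain a finite sum of stresses of the type $T_Q$, with rectangles as small as we wish.

Changes of chart have the form $(s,\tau)\mapsto(s'(s),\tau'(\tau))$. Hence these small rectangles can be cut into finitely many disjoint ones. On each of them the total stress is $a(\tau)|\nabla\tau|e\otimes e$ with $a$ smooth and positive, and a reparametrization of $\tau$ makes $a$ constant. Both assertions now follow from Lemma 2.2. □

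### 2.2. Stresses in moving fluid

We call $-bT_\gamma$, with $b>0$, a *wire* with tension $b$. The next lemma transmits a large tension across one stream.

A *profile* is an even function $\vartheta\in C_c^\infty(-1,1)$ that equals one near $0$ and is nonincreasing on $[0,1)$. It is called *sharp enough* if it equals one on a sufficiently large compact subset of $(-1,1)$.

**LEMMA 2.4.** *Let $e$ be a unit vector with positive second component. Let $\psi_k$ be smooth functions with $\psi_k\to x_2$ in $C^2_{\rm loc}$. Let $\gamma_k$ be smooth arcs with $\gamma_k(0)=0$ that converge in $C^1_{\rm loc}$ to $t\mapsto te$. Let $\beta_k\to\infty$, with $\beta_k|\gamma_k''|$ bounded.*

*Given $\varepsilon,\eta>0$, there is $L$ with the following property. Let $k$ be large, let $\vartheta$ be sharp enough depending on $k$, and set*

$$y_k=\vartheta(\psi_k)\nabla^\perp\psi_k,\qquad O_k=\{|x|<L,\ |\psi_k|<1+\eta\}.$$

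*Then there are $w_k\in\mathcal V(O_k)$ and a stress $S_k$ in $O_k$ such that*

$$[E(y_k+w_k)-E(y_k)+\operatorname{div}S_k]\le\varepsilon,\qquad \|w_k\|_2^2+\|S_k\|\le\varepsilon\beta_k,$$

*and the supports of $y_k+w_k$ and $S_k-\beta_kT_{\gamma_k}$ do not meet in $O_k$.*

*Proof.* We use the identities

$$E(\nabla^\perp\Psi)=\tfrac12\nabla|\nabla\Psi|^2-\Delta\Psi\,\nabla\Psi,\qquad E(\vartheta(\Psi)\nabla^\perp\Psi)=\vartheta(\Psi)^2E(\nabla^\perp\Psi). \tag{2.6}$$

Until the last step we take $\vartheta=1_{(-1,1)}$. It suffices to obtain the estimates with $C\varepsilon$ in place of $\varepsilon$.

*Step 1. A pinched channel.* Choose $\theta<\pi/2$ such that the cone with axis $e$ and half-angle $\pi/2-\theta$ points strictly into $\{x_2>0\}$. Remove this closed cone and its opposite from the strip $\{|x_2|<1\}$. Round the four corners on $x_2=\pm1$, keeping the symmetry $x\mapsto-x$. Call the resulting open set $\mathcal C$.

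Let $\Psi$ be the bounded harmonic function in $\mathcal C$ that equals $1$ on the upper walls and $-1$ on the lower ones. It is odd. With $z=x\cdot e+i\,x\cdot e^\perp$, put

$$\Psi_0=\theta^{-1}(\pi/2-|\arg z|).$$

Separation of variables gives $\nabla^j(\Psi-\Psi_0)=O(|x|^{\lambda-j})$ at the origin, where $\lambda=\pi/(2\theta)>1$. It also shows that $\Psi-x_2$ and its derivatives decay exponentially at infinity.

Cut off these two differences symmetrically, so that $\Psi=\Psi_0$ for $|x|\le r$ and $\Psi=x_2$ for $|x_1|\ge K$. The wall values do not change. The first cutoff contributes $O(r^{\lambda-1})$ to the integral below, so for $r$ small and $K$ large,

$$\int_{\mathcal C}(1+|x|)|\Delta\Psi||\nabla\Psi|\,dx\le\varepsilon. \tag{2.7}$$

By Hopf's lemma, $\nabla\Psi\neq0$ on the walls. Away from the origin, extend $\Psi$ smoothly across them, with $|\Psi|>1$ just outside. Let $U^\pm$ be the upper and lower components of $\{|x_1|<K+2,\ |x_2|<1+\eta/2\}\setminus\overline{\mathcal C}$.

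*Step 2. Opening the throat.* For $a>0$ and a unit vector $e'$, put

$$\Psi_a=\theta^{-1}\operatorname{Re}\arcsin(z'/a),\qquad z'=x\cdot e'+i\,x\cdot e'^\perp,\qquad v=\nabla^\perp\Psi_a .$$

The set $\{|\Psi_a|<1\}$ lies between the branches of a hyperbola with foci $\pm ae'$. The rays $\{te':|t|\ge a\}$ lie outside its closure.

In the frame $(e',e'^\perp)$, the trace free tensor $B=v\otimes v-\frac12|v|^2I$ satisfies

$$B_{11}-iB_{12}=\frac1{2\theta^2(z'^2-a^2)}.$$

We have $(\operatorname{div}B)_1-i(\operatorname{div}B)_2=2\bar\partial(B_{11}-iB_{12})$ and $\bar\partial(1/z)=\pi\delta_0$. Therefore

$$\operatorname{div}B=\beta'e'(\delta_{ae'}-\delta_{-ae'}),\qquad \beta'=\frac{\pi}{2a\theta^2}. \tag{2.8}$$

This is exactly the divergence of a straight wire with tension $\beta'$ joining the foci.

Consider any sequences $a\to0$ and $e'\to e$ as $k\to\infty$. With fixed cutoffs, define a function $\hat\Psi$ near the channel that equals

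- $\Psi_a$ for $|x|\le r/2$,
- $\Psi$ for $|x|\ge r$ and $|x_1|\le K$,
- $\psi_k$ for $|x_1|\ge K+1$.

Away from the origin, $\hat\Psi\to\Psi$ in $C^2_{\rm loc}$ near $\overline{\mathcal C}$. Let $\hat{\mathcal C}=\{|\hat\Psi|<1\}$ and $\hat y=1_{\hat{\mathcal C}}\nabla^\perp\hat\Psi$. Take a radial cutoff $\chi$ supported in $B_{r/2}$ and equal to one on $B_{r/4}$. Put $S^0=\chi(1-1_{\hat{\mathcal C}})\,v\otimes v$ and

$$G_k=E(\hat y)-E(y_k)+\operatorname{div}S^0-\tfrac12\nabla(\chi|v|^2)-\beta'e'(\delta_{ae'}-\delta_{-ae'}).$$

By (2.8), $G_k=-E(y_k)$ in $B_{r/4}$, and this tends to zero. By (2.6), $G_k$ converges in $L^1$ to an odd, compactly supported function $G$ that does not depend on the sequences $a$ and $e'$. Each $G_k$ is balanced, and hence so is $G$.

*Step 3. Moving the load out of the stream.* In $\mathcal C$ we have

$$G=\nabla q-\Delta\Psi\nabla\Psi,\qquad q=\tfrac12\big((1-\chi)|\nabla\Psi|^2-1\big).$$

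The function $q$ is constant near the origin and vanishes for $|x_1|\ge K$. Extend it to an even smooth function with compact support in the box that defines $U^\pm$. Then

$$G-\nabla q=-1_{\mathcal C}\Delta\Psi\nabla\Psi+G^++G^-,$$

where $G^\pm$ vanishes outside $U^\pm$ and $G^-(x)=-G^+(-x)$.

The moments of $G^+$ and $G^-$ are equal. Since $G-\nabla q$ is balanced, (2.7) shows that they are $O(\varepsilon)$. After changing $G^\pm$ symmetrically by $O(\varepsilon)$ in $L^1$, we may assume that they have compact support in $U^\pm$ and zero moment. Let $\pm F$ be their resultants. We now fix $a$ and $e'$ by

$$\beta'e'=\beta_k\gamma_k'(0)-F. \tag{2.9}$$

As required, $a\to0$ and $e'\to e$.

*Step 4. Attaching the wire.* Fix $\rho<\min\{\varepsilon,r/4\}$. Let $\gamma_k^\rho$ be the restriction of $\gamma_k$ to $[-\rho,\rho]$, and let $\ell^\pm$ be the segments from $\pm ae'$ to $\pm\rho e'$. Put

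$$S^1=\beta_kT_{\gamma_k^\rho}-\beta'(T_{\ell^+}+T_{\ell^-}).$$

Apply (2.1). Up to a gradient and an error $O(\varepsilon)$, the distribution $E(\hat y)-E(y_k)+\operatorname{div}(S^0+S^1)$ is the sum of the load

$$G^++\beta'e'\delta_{\rho e'}-\beta_k\gamma_k'(\rho)\delta_{\gamma_k(\rho)}$$

in $U^+$ and the analogous load in $U^-$.

By (2.9), the displayed load has resultant $O(\rho)$ and moment $O(\rho^2)$. It can be balanced by adding a load of norm $O(\rho)$ in a disc $B(\rho e,c\rho)\Subset U^+$. By Lemma 2.1, the balanced load is $\operatorname{div}T^+$, where $T^+$ is supported in a compact subset of $U^+$ independent of $k$. To estimate $T^+$, first move $G^+$ to the small disc and then apply Lemma 2.1 in that disc. This gives $\|T^+\|\le C\rho\beta_k+O(1)$ as $k\to\infty$, with $C$ independent of $\rho$.

Define $T^-$ in the same way and set $S_k=S^0+S^1-T^+-T^-$. Since $\int_{B_r}|v|^2=O(\log\beta_k)$, both estimates hold with $w_k=\hat y-y_k$.

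Finally, replace $1_{(-1,1)}$ by a profile $\vartheta$ in $\hat y$ and $y_k$. By (2.6), the estimates persist if $\vartheta$ is sharp enough. The field $\hat y$ is now smooth and supported in the open set $\hat{\mathcal C}$, which the support of $S_k-\beta_kT_{\gamma_k}$ avoids. □

**THEOREM 2.5.** *Let $D$ be open and let $y$ be smooth and divergence free in $D$. Let $T$ be a stress in $D$ with $\operatorname{div}T\in L^1$. For every $\varepsilon>0$ there is $w\in\mathcal V(D)$ such that*

$$[E(y+w)-E(y)-\operatorname{div}T]\le\varepsilon,\qquad \|w\|_1\le\varepsilon,\qquad \|w\|_2^2\le\int\Lambda(T)+\varepsilon. \tag{2.10}$$

*Proof.* *Step 1. Reduction to one wire.* Apply Lemma 2.3(1) to $-T$. It then suffices to prove (2.10) for a single wire $W=-bT_\gamma$ inside a disc $D_0\Subset D$. Indeed, the wires can be added successively, each perturbation becoming part of $y$. The cross terms in the $L^2$ norm are small if each new perturbation is small enough in $L^1$.

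Write $y=\nabla^\perp\psi$ near $\overline{D_0}$. Add to $\psi$ a small generic linear function, cut off inside $D_0$. By Sard's theorem, we may then assume that $\psi$ has finitely many critical points on each smooth arc of $\gamma$.

Let $\mathcal J$ be the $\eta$-neighborhood of the values of $\psi$ at these points and at the ends of the arcs. Divide $\psi(\gamma)\setminus\mathcal J$ into intervals

$$|t-t_k|\le(1+\eta)\delta_k,\qquad \delta\le\delta_k\le2\delta.$$

*Step 2. Splitting the flow into streams.* Let $m(t)=(1+\eta)\sum_k\vartheta((t-t_k)/\delta_k)$. Let $\sigma_1'$ be a mollification of $-1_{\mathcal J}$. Put $\sigma_2'=m-1-\sigma_1'$ on $\psi(\gamma)$ and $\sigma_2'=0$ elsewhere. Normalize both primitives to vanish at $-\infty$.

In the limit of sharp profiles and vanishing mollification, $\sigma_2'$ vanishes on $\mathcal J$ and has mean zero on each interval of the partition. Close enough to this limit we therefore have $|\sigma_i'|\le C$, $\|\sigma_i'\|_2^2\le C\eta$, and

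$$\|\sigma_1\|_\infty\le C\eta,\quad\|\sigma_1''\|_1\le C,\quad\|\sigma_2\|_\infty\le C\eta\delta,\quad\|\sigma_2''\|_1\le C/\delta,$$

with $C$ independent of $\eta$ and $\delta$.

Choose $\chi_1,\chi_2\in C_c^\infty(D_0)$ with $\chi_2=1$ near $\gamma$ and $\chi_1=1$ near $\operatorname{supp}\chi_2$. Set

$$\tilde y=\nabla^\perp\big(\psi+\chi_1\sigma_1(\psi)+\chi_2\sigma_2(\psi)\big).$$

Near $\gamma$ we have $\tilde y=m(\psi)y$. Using $y\cdot\nabla\psi=0$ and $\chi_2\nabla\chi_1=0$, we find

$$|E(\tilde y)-E(y)|\le C\sum_i\big(|\sigma_i|+|\sigma_i'||y|\big)+C|y|^2\big(|\sigma_1''|(|\sigma_1|+|\sigma_2|)+|\sigma_2''\sigma_2|\big).$$

For a cutoff $\chi_0\geq0$ equal to one on $D_0$, the integrals

$$\int_{\{\psi=t\}}\chi_0|\nabla\psi|\,d\mathcal H^1=\Big|\int_{\{\psi>t\}}\operatorname{div}(\chi_0\nabla\psi)\,dx\Big|$$

are bounded uniformly for almost every $t$. The coarea formula gives $\int_{D_0}|h(\psi)||y|^2\le C\|h\|_1$ for every $h$. Consequently,

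$$\|E(\tilde y)-E(y)\|_1+\|\tilde y-y\|_2\le C\sqrt\eta. \tag{2.11}$$

*Step 3. Crossing the streams.* Fix $\eta$ and let $\delta\to0$. The loop crosses the streams $\{|\psi-t_k|<\delta_k\}$ at most $C/\delta$ times, with uniform transversality.

At a crossing point $x_k\in\{\psi=t_k\}$, rotate the axes and take $\delta_k/|\nabla\psi(x_k)|$ as the unit of length. Take $(1+\eta)|\nabla\psi(x_k)|$ as the unit of speed. The rescaled function $(\psi-t_k)/\delta_k$ tends to $x_2$. The rescaled tension is comparable to $1/\delta$, and the rescaled curvature is $O(\delta)$.

Thus every sequence of crossings with $\delta\to0$ has a subsequence to which Lemma 2.4 applies. Arguing by contradiction, we see that for a given tolerance $\varepsilon'$ and small $\delta$ its conclusion holds at every crossing, with $L\le\delta^{-1/2}$. The corresponding sets $O_k$ are disjoint.

In the original variables, loads acquire a factor comparable to $\delta$. Stresses and energies acquire a factor comparable to $\delta^2$. Summing over the crossings gives a smooth field $\hat y$ and a stress $S$ such that

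$$[E(\hat y)-E(\tilde y)+\operatorname{div}S]+\|\hat y-\tilde y\|_2^2+\|S\|\le C_\eta\varepsilon'. \tag{2.12}$$

Moreover, $W+S$ has compact support in the open set $Z=D_0\setminus\operatorname{supp}\hat y$.

*Step 4. Realizing the remaining stress.* By (2.4) and (2.5), there is $g_0\in L^1$ with $[\operatorname{div}W-g_0]\le\varepsilon'$. Apply Lemma 2.3(2) in $Z$ to the stress $W+S$ and the function $g_0+E(\tilde y)-E(\hat y)$. Let $w'$ be the resulting field.

Since $w'$ and $\hat y$ have disjoint supports, $E(\hat y+w')=E(\hat y)+E(w')$. By (2.11) and (2.12), $w=\hat y+w'-y$ satisfies (2.10) if first $\eta$ and then $\varepsilon'$ are chosen small. □

## 3. Vanishing viscosity in the state equation

We first show that the wall can support an oblique load. Let $\Sigma$ be a sector with vertex $x_0\in\Gamma$ and opening $\pi/12$, whose axis makes the angle $\pi/4$ with the inner normal. In polar coordinates about $x_0$, define

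$$F=\frac cr\,e_r\otimes e_r\,1_\Sigma,\qquad c>0. \tag{3.1}$$

By (2.2), $\operatorname{div}(\zeta(r)F)=c\,\zeta'(r)r^{-1}e_r1_\Sigma$ away from the vertex.

**LEMMA 3.1.** *Let $d$ be small and $\varepsilon>0$. For all small $\nu$ there is a divergence free $V\in C^\infty(\overline\Omega)^2$, vanishing on $\Gamma$ and supported in $B_d(x_0)$, such that*

$$[N_\nu(V)-\operatorname{div}(F1_{B_d(x_0)})]_\Omega\le\varepsilon,\qquad \|V\|_2^2\le Ccd.$$

*Proof.* Take $x_0=0$, with inner normal $e_2$ and with the axis of $\Sigma$ along $(-1,1)$. Let $\Pi=\{x_2>0\}$. Put $\ell=\operatorname{div}(\zeta(r)F)$, where $\zeta$ increases from $0$ to $1$ in a short interval just below $r=1$. By (2.3), we can arrange

$$[\ell-\operatorname{div}(F1_{\{r>1\}})]\le\varepsilon. \tag{3.2}$$

The resultant of $\ell$ is $c_0(-1,1)$ for some $c_0>0$.

*Step 1. A wall jet.* Let $12h'=1-h^3$ and $h(0)=0$. Then $h\to1$ exponentially, and $f=h^2$ solves $4f'''+ff''+2f'^2=0$. Hence Glauert's function $\Psi(X,Y)=X^{1/4}f(YX^{-3/4})$ satisfies

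$$\Psi_Y\Psi_{XY}-\Psi_X\Psi_{YY}-\Psi_{YYY}=0,\qquad \Psi=\Psi_Y=0\ \text{ at }Y=0. \tag{3.3}$$

Its momentum flux $\int\Psi_Y^2dY$ is a positive multiple of $X^{-1/4}$. Let $X_0$ be the point where it equals $c_0$.

Multiply $\Psi$ by a cutoff in $X/X_1$ and then by a cutoff in $Y/Y_1$. In $L^1(\{X>X_0\})$, the first produces a residual $O(X_1^{-1/4})$ in (3.3). For fixed $X_1$, the second produces a residual $O(Y_1^{-1})$. We may thus assume that $\Psi$ has bounded support and residual at most $\varepsilon$.

Let $\xi$ be smooth, equal to $0$ for $x_1\le0$ and to $1$ for $x_1\ge1$. For $\mu\ge0$ put

$$v^\mu=-\nabla^\perp\big(\xi(x_1)\Psi(X_0+\mu x_1,x_2)\big).$$

For $x_1>1$, $N_\mu(v^\mu)$ equals $\mu e_1$ times the residual, plus $O(\mu^2)$, on a set of area $O(1/\mu)$. Its $L^1$ norm there is at most $\varepsilon+O(\mu)$. On bounded sets, $v^\mu\to v^0$ smoothly. The function $E(v^0)$ is supported in $0\le x_1\le1$ and has resultant $c_0e_1$.

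*Step 2. Driving the wall jet.* Approximate $E(v^0)$ within $\varepsilon$ in $L^1$ by a function $g$ with the same resultant and with compact support in $\Pi\cap\{x_1\geq0\}$.

Let $g_n=-c_0m_1(x_1)m_2(x_2)e_2$, where $m_1,m_2$ are smooth compactly supported probability densities and $m_2$ is supported in $(0,\eta)$. The pressure $c_0m_1(x_1)\int_{x_2}^\infty m_2$ shows that $[g_n]_\Pi\le C\eta$. We take $\eta$ small and translate $m_1$ so that $g+\ell+g_n$ is balanced.

Apply Lemma 2.1 and Theorem 2.5 to $-(g+\ell+g_n)$, with $y=v^0$ and $D=\Pi\setminus(\overline\Sigma\cap\{r\ge1\})$. We obtain $w\in\mathcal V(D)$, independent of $\mu$, such that for all small $\mu>0$ the field $v=v^\mu+w$ satisfies

$$[N_\mu(v)+\ell]_\Pi\le C\varepsilon. \tag{3.4}$$

*Step 3. From the viscous scale to the scale $d$.* Let $\delta=(\nu/\mu)^2$. The scaling $v\mapsto\delta^{-1/2}v(\cdot/\delta)$ changes the viscosity from $\mu$ to $\nu$ and preserves the norm of the force.

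Divide $\Sigma\cap\{\delta<r<d\}$ into annular sectors with inner radii $r_j=2^j\delta$, the last one having a ratio of radii in $[2,4)$. On each of them, $F$ has the form $T_Q$. After rescaling to unit size, apply Lemma 2.2 with $n_j=n_0(j+1)^2$. The constants are uniform in $j$. The resulting fields have disjoint supports, and their sum $V^1$ satisfies $\|V^1\|_2^2\le Ccd$ and

$$[N_\nu(V^1)-\operatorname{div}(F1_{\{\delta<r<d\}})]\le\sum_{j\ge0}\Big(\frac C{n_j}+\mu\,2^{-j/2}n_j^C\Big). \tag{3.5}$$

Choose $n_0$ large and then $\mu$ small, so that this is at most $\varepsilon$ and (3.4) holds. Both are now fixed, so $\delta\to0$ with $\nu$.

Locally, $\delta^{-1}\Omega=\{x_2>\gamma_\delta(x_1)\}$ with $\gamma_\delta\to0$ in $C^\infty_{\rm loc}$. Compose the stream function of $v$, and a nearly optimal pressure in (3.4), with $(x_1,x_2-\gamma_\delta(x_1))$. Both have fixed bounded support, so the bound (3.4) changes by $o(1)$.

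Scale the resulting field back and call it $V^0$. It vanishes on $\Gamma$, has energy $O(\delta)$, and has support disjoint from that of $V^1$. By (3.2), (3.4), and (3.5), $V=V^0+V^1$ has the required properties, with $C\varepsilon$ in place of $\varepsilon$. □

**THEOREM 3.2.** *Let $y\in\mathcal V(\Omega)$, let $R$ and $\mathfrak p$ be smooth on $\overline\Omega$ with $R$ symmetric and positive semidefinite, and set*

$$f=\operatorname{div}(y\otimes y+R)+\nabla\mathfrak p.$$

*There are $y_\nu,\mathfrak p_\nu,f_\nu$, smooth on $\overline\Omega$, such that*

$$N_\nu(y_\nu)+\nabla\mathfrak p_\nu=f_\nu,\quad\operatorname{div}y_\nu=0\ \text{ in }\Omega,\qquad y_\nu=0\ \text{ on }\Gamma,$$

*and, as $\nu\to0$,*

$$\|f_\nu-f\|_1+\|y_\nu-y\|_1\to0,\qquad y_\nu\otimes y_\nu\overset{*}{\rightharpoonup}y\otimes y+R\ \text{ as measures on }\overline\Omega.$$

*Proof.* Fix a small $\sigma>0$. Let $\chi$ vanish within distance $\sigma$ of $\Gamma$ and equal one beyond distance $2\sigma$, with $|\nabla\chi|\le C/\sigma$. With $h=-R\nabla\chi$,

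$$\|\operatorname{div}R-\operatorname{div}(\chi R)-h\|_1\le C\sigma. \tag{3.6}$$

*Step 1. The boundary load.* Choose a maximal $\sigma$-separated set $\{x_j\}\subset\Gamma$. It has $O(1/\sigma)$ points. Split $h=\sum h_j$, where $h_j$ is supported in $\overline B_{3\sigma}(x_j)$ and $\|h_j\|_1\le C\sigma$. Put $K_j=\overline B_{\sigma/8}(x_j)$ and $D=\Omega\setminus\bigcup K_j$.

Use coordinates centered at $x_j$, with inner normal $e_2$ and unit of length $\sigma$. Let $\zeta=1$ on $(-\infty,\frac12]$ and $\zeta=0$ on $[\frac23,\infty)$. Let $m$ be a smooth probability density supported in $(\frac14,\frac13)$. Consider in $\Omega$ the tensor

$$P_j=\zeta(r)F_j+\big(c^+m(x_1)+c^-m(-x_1)\big)\zeta(x_2)\,e_2\otimes e_2,$$

restricted to the unit disc, where $F_j$ has the form (3.1).

Choose the side to which the sector leans, and $c\ge0$, so that $\operatorname{div}P_j$ and $h_j$ have the same tangential resultant. Then choose $c^\pm$ so that they have the same normal resultant and moment. The difference $h_j-\operatorname{div}P_j$ is a balanced load in a fixed compact subset of $\{x_2>\frac14,\ |x|<4\}$. By Lemma 2.1, it is the divergence of a stress $P_j'$ in that set.

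We modify $P_j+P_j'$ in two ways. First, remove the part of $F_j$ in $K_j$, with a steep smooth radial transition just outside $K_j$. By (2.3), the transition costs arbitrarily little.

Second, multiply the two vertical columns by a steep cutoff in the height above $\Gamma$. The force so created is normal to $\Gamma$ up to a relative error $O(\sigma)$. As with $g_n$ above, its normal part is a gradient up to an arbitrarily small error.

In the original variables we obtain a stress $T_j$ in $D$ with $\operatorname{div}T_j\in L^1$ and

$$\|T_j\|+[\operatorname{div}T_j+\operatorname{div}(F_j1_{K_j})-h_j]_\Omega\le C\sigma^2. \tag{3.7}$$

The coefficient $c$ of $F_j$ is $O(\sigma)$. For small $\nu$, Lemma 3.1 provides $V_j$ supported in $K_j$, with error and energy at most $C\sigma^2$. If $c=0$, take $V_j=0$.

*Step 2. The interior stress.* Near a positive definite matrix, every symmetric matrix is a positive combination of three fixed rank-one matrices, with smooth coefficients. A partition of unity therefore gives a finite decomposition

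$$\chi(R+\sigma I)=\sum_k\rho_k\,e^k\otimes e^k,$$

where the $e^k$ are constant unit vectors and the $\rho_k\ge0$ are smooth, with supports in $D$ of diameter at most $\sigma$. Starting from $y$, apply Theorem 2.5 in $D$ to these terms successively, and finally to $\sum T_j$. Each tolerance may be chosen arbitrarily small. In particular, the product of each perturbation with the preceding field can be made negligible in $L^1$.

Let $w_k$ be the perturbation for the $k$th term. Test (2.10) with fields in $\mathcal V(\mathbb R^2)$ that are linear on $\Omega$. Up to an arbitrarily small error, this gives

$$\int w_k\otimes w_k=\Big(\int\rho_k\Big)e^k\otimes e^k+sI$$

for some $s\in\mathbb R$. The energy bound in (2.10) bounds $s$ above by an arbitrarily small number. Positivity in the direction $(e^k)^\perp$ bounds it below in the same way.

Let $y^\sigma\in\mathcal V(D)$ be the final field and put $y_\nu=y^\sigma+\sum V_j$. The summands have disjoint supports, and $y^\sigma$ does not depend on $\nu$. By (3.6) and (3.7), for all small $\nu$,

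$$[N_\nu(y_\nu)-f]_\Omega\le C\sigma,\qquad\|y_\nu-y\|_1\le C\sqrt\sigma,$$

$$\Big|\int_\Omega(y_\nu\otimes y_\nu-y\otimes y-R)\phi\,dx\Big|\le C\sigma\|\phi\|_{C^1(\overline\Omega)}\qquad\forall\phi\in C^1(\overline\Omega).$$

*Step 3. Conclusion.* A nearly optimal pressure in the first estimate belongs to $BV(\Omega)$. For $g\in L^1$ and $\pi\in BV(\Omega)$, the smoothing construction in the proof of [2, Theorem 3.9] gives smooth $\pi_i\in W^{1,1}(\Omega)$ with

$$\limsup_i\|g-\nabla\pi_i\|_1\le\|g-\nabla\pi\|_{M(\Omega)}.$$

By density they can be taken smooth on $\overline\Omega$. This defines $\mathfrak p_\nu$ and $f_\nu$. Letting $\sigma\to0$ slowly with $\nu$ completes the proof. □

*Remark 3.3.* The theorem is false if the forces are required to converge in $L^2$. The energy identity $\int f_\nu\cdot y_\nu=\nu\|\nabla y_\nu\|_2^2$ would then imply $\int f\cdot y\ge0$. But $\int f\cdot y=-\int R:\nabla y$ can have either sign. The choice of the control norm is therefore essential to the argument.

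## 4. Convergence of the control problems

For a vector field $\varphi$, put $A_\varphi=I+\nabla\varphi+\nabla\varphi^T$. Define

$$\mathcal K=\{\varphi\in H_0^1(\Omega)^2:\ \operatorname{div}\varphi=0,\ A_\varphi\ge0\text{ a.e.},\ \|\varphi\|_*\le\alpha\}.$$

Since $\operatorname{tr}A_\varphi=2$, we have $0\le A_\varphi\le2I$ on $\mathcal K$. By Korn's inequality, $\mathcal K\subset W_0^{1,q}(\Omega)^2$ for all $q<\infty$, and hence $\mathcal K\subset C_0(\Omega)^2$. The dual problem is

$$(\mathrm D)\qquad\max_{\varphi\in\mathcal K}\ \mathcal D(\varphi)=\frac12\|y_d\|_2^2+\int_\Omega f_0\cdot\varphi\,dx+\inf_{z\in H}\int_\Omega\Big(\frac12A_\varphi z\cdot z-y_d\cdot z\Big)dx.$$

**LEMMA 4.1.** *For $\varphi\in\mathcal K$ there are $\varphi_k\in\mathcal K\cap\mathcal V(\Omega)$ with $\varphi_k\to\varphi$ uniformly and $A_{\varphi_k}\to A_\varphi$ a.e. If $A_\varphi\ge\delta I$ a.e. on an open set $O\subset\Omega$, with $\delta>0$, then $A_{\varphi_k}\ge\frac\delta2I$ on each compact subset of $O$ for large $k$.*

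*Proof.* Extend $\varphi$ by zero and write $\varphi=\nabla^\perp\Phi$. Then $\Phi\in C^1(\mathbb R^2)$ is locally constant outside $\Omega$. Take a fine partition of unity $\{\chi_i\}$ near $\overline\Omega$. Choose outward vectors $n_i$ for the boundary patches and $n_i=0$ for the others.

Let $\Phi_i$ be the mollification of $\Phi(\cdot+\varepsilon n_i)$ at scale $\varepsilon^2$. Then $\varphi^\varepsilon=\nabla^\perp\sum\chi_i\Phi_i$ belongs to $\mathcal V(\Omega)$ and tends uniformly to $\varphi$.

Since $\sum\chi_i=1$ and $\Phi_i\to\Phi$ in $C^1$, the matrix $A_{\varphi^\varepsilon}$ differs from $\sum\chi_iA_{\nabla^\perp\Phi_i}$ by a term that tends uniformly to zero. The latter matrix is an average of nearby values of $A_\varphi$. It remains to take $\varphi_k=(1-1/k)\varphi^{\varepsilon_k}$ with $\varepsilon_k$ small enough. □

Let $(y,R,u)$ be feasible for $(\mathrm P_0)$ and let $\varphi\in\mathcal K$. Add (1.2), tested with $\varphi_k$, to $J_0$. All terms other than $\int A_{\varphi_k}:dR$ converge. Hence

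$$\langle A_\varphi,R\rangle:=\lim_k\int_\Omega A_{\varphi_k}:dR\ \ge0$$

exists and does not depend on the approximating sequence. We obtain

$$\begin{aligned}J_0(y,R,u)={}&\frac12\|y_d\|_2^2+\int_\Omega f_0\cdot\varphi\,dx+\int_\Omega\Big(\frac12A_\varphi y\cdot y-y_d\cdot y\Big)dx\\&+\frac12\langle A_\varphi,R\rangle+\big(\alpha\|u\|_{\mathbf M}+\langle u,\varphi\rangle\big)\ \ge\ \mathcal D(\varphi).\end{aligned} \tag{4.1}$$

Let $m_s$ be the infimum of $J_0$ over the smooth triples $(y,R,\mathfrak p)$ of Theorem 3.2, with $u=\operatorname{div}(y\otimes y+R)+\nabla\mathfrak p-f_0$.

**PROPOSITION 4.2.** *There is $\bar\varphi\in\mathcal K$ with $\mathcal D(\bar\varphi)\ge m_s$.*

*Proof.* For $g\in L^1(\Omega)^2$, let $v(g)$ be the value of $m_s$ when $f_0$ is replaced by $f_0+g$. In the variables $(y,M,\mathfrak p)$, with $M=y\otimes y+R$, the minimization is convex. Thus $v$ is convex, and $|v(g)-v(g')|\le\alpha\|g-g'\|_{\mathbf M}$. It therefore has a subgradient $\bar\varphi\in L^\infty(\Omega)^2$ at $0$, with $\|\bar\varphi\|_*\le\alpha$.

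For a smooth triple, the choice $g=\operatorname{div}M+\nabla\mathfrak p-f_0$ gives

$$\frac12\|y-y_d\|_2^2+\frac12\int_\Omega\operatorname{tr}R\,dx\ge m_s+\int_\Omega\bar\varphi\cdot(\operatorname{div}M+\nabla\mathfrak p-f_0)\,dx. \tag{4.2}$$

Extend $\bar\varphi$ by zero. Since $\mathfrak p$ is arbitrary, $\operatorname{div}\bar\varphi=0$ in $\mathbb R^2$. Replacing $R$ by $tR$ and letting $t\to\infty$, we get

$$1_\Omega I+\nabla\bar\varphi+\nabla\bar\varphi^T\ge0\quad\text{ in the sense of distributions on }\mathbb R^2.$$

This nonnegative matrix measure has trace $2\cdot1_\Omega$, so it is a bounded function. Korn's inequality gives $\bar\varphi\in H^1(\mathbb R^2)^2$, and hence $\bar\varphi\in\mathcal K$.

Finally, take $R=0$ in (4.2), integrate by parts, and use the density of $\mathcal V(\Omega)$ in $H$. □

**THEOREM 4.3.** *Problems $(\mathrm P_0)$ and $(\mathrm D)$ have solutions, and*

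$$\lim_{\nu\to0}\min(\mathrm P_\nu)=\min(\mathrm P_0)=\max(\mathrm D).$$

*Let $(y_\nu,u_\nu)$ solve $(\mathrm P_\nu)$. Every sequence $\nu\to0$ has a subsequence along which*

$$y_\nu\rightharpoonup\bar y\ \text{ in }L^2,\qquad (y_\nu-\bar y)\otimes(y_\nu-\bar y)\overset{*}{\rightharpoonup}\bar R,\qquad u_\nu\overset{*}{\rightharpoonup}\bar u. \tag{4.3}$$

*Every such limit solves $(\mathrm P_0)$. Moreover, $\|y_\nu-\bar y\|_2^2\to\operatorname{tr}\bar R(\Omega)$ and $\|u_\nu\|_{\mathbf M}\to\|\bar u\|_{\mathbf M}$ along the subsequence.*

*Proof.* For a smooth triple, Theorem 3.2 gives admissible pairs for $(\mathrm P_\nu)$, with controls $f_\nu-f_0$. Their cost tends to the value of $J_0$ at that triple. Hence

$$\limsup_{\nu\to0}\min(\mathrm P_\nu)\le m_s.$$

In particular, the optimal pairs are bounded in $H\times\mathbf M$, so subsequences as in (4.3) exist. Test (1.1) with $\varphi\in\mathcal V(\Omega)$. The viscous term $\nu\int y_\nu\cdot\Delta\varphi$ tends to zero, and the limit satisfies (1.2). Also,

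$$J(y_\nu,u_\nu)=\tfrac12\|\bar y-y_d\|_2^2+\tfrac12\|y_\nu-\bar y\|_2^2+\alpha\|u_\nu\|_{\mathbf M}+o(1).$$

By Proposition 4.2, (4.1), and lower semicontinuity,

$$m_s\le\mathcal D(\bar\varphi)\le\sup(\mathrm D)\le\inf(\mathrm P_0)\le J_0(\bar y,\bar R,\bar u)\le\liminf J(y_\nu,u_\nu)\le m_s.$$

All these quantities are equal, and the sequence $\nu\to0$ was arbitrary. This proves the convergence of the values and the optimality of the limits. The sum of the two lower semicontinuous terms converges to the sum of their lower bounds, so each term converges. □

## 5. Optimality conditions for the limit problem

**THEOREM 5.1.** *A feasible triple $(\bar y,\bar R,\bar u)$ is a global solution of $(\mathrm P_0)$ if and only if there are $\bar\varphi\in\mathcal K$ and $\bar\pi\in H^1(\Omega)$ such that*

$$-(\nabla\bar\varphi+\nabla\bar\varphi^T)\bar y+\nabla\bar\pi=\bar y-y_d, \tag{5.1}$$

$$\langle\bar u,\bar\varphi\rangle=-\alpha\|\bar u\|_{\mathbf M},\qquad\langle A_{\bar\varphi},\bar R\rangle=0. \tag{5.2}$$

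*In that case $\bar\varphi$ solves $(\mathrm D)$, and any solution of $(\mathrm D)$ can be used. Moreover,*

$$\operatorname{supp}\bar u_i^\pm\subset\{x\in\Omega:\bar\varphi_i(x)=\mp\|\bar\varphi_i\|_\infty\},\qquad i=1,2. \tag{5.3}$$

*Proof.* By Theorem 4.3, the triple and $\bar\varphi$ are both optimal exactly when equality holds in (4.1). Equality means that (5.2) holds and that $\bar y$ minimizes the convex quadratic functional in the definition of $\mathcal D(\bar\varphi)$. The latter is equivalent to $A_{\bar\varphi}\bar y-y_d\perp H$, which is (5.1).

Finally, (5.2) forces equality in

$$-\langle\bar u,\bar\varphi\rangle\le\sum_i\|\bar\varphi_i\|_\infty\|\bar u_i\|_{M(\Omega)}\le\alpha\|\bar u\|_{\mathbf M}.$$

This gives (5.3), as in [7, Proposition 3.5]. □

**COROLLARY 5.2.** *Let $(y_\nu,u_\nu)$ solve $(\mathrm P_\nu)$.*

1. *Suppose that a solution of $(\mathrm D)$ satisfies $A_{\bar\varphi}\ge\delta I$ a.e. on an open set $O\subset\Omega$, with $\delta>0$. Then all solutions of $(\mathrm P_0)$ have the same velocity in $O$ and no Reynolds stress there. The whole family $y_\nu$ converges strongly in $L^2_{\rm loc}(O)^2$.*
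2. *Let $c_*=1$, $\sqrt2$, or $2$ for the $\ell^1$, $\ell^2$, or $\ell^\infty$ control norm, respectively. If $\alpha>\frac14c_*\operatorname{diam}\Omega$, then $\|u_\nu\|_{\mathbf M}\to0$ for all $y_d$ and $f_0$.*
3. *If $f_0=0$ and $y_d\in H$, then $\lim_{\nu\to0}\min(\mathrm P_\nu)\le\frac14\|y_d\|_2^2$ for every $\alpha$. This is half the cost of the fluid at rest.*

*Proof.* 1. Lemma 4.1 and (5.2) give $\bar R=0$ in $O$. By (5.1), the difference $z$ of two optimal velocities satisfies $\int A_{\bar\varphi}z\cdot z=0$, so it vanishes in $O$. The convergence follows from (4.3).

2. For $\varphi\in\mathcal K$ we have $|\partial_i\varphi_i|\le\frac12$. Integrating from the nearer end of a chord parallel to $e_i$ gives $\|\varphi_i\|_\infty\le\frac14\operatorname{diam}\Omega$. Thus $\|\bar\varphi\|_*<\alpha$, and (5.2) implies $\bar u=0$. Now use the convergence of the norms in Theorem 4.3.

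3. Take $y=y_d/2$, $R=y^\perp\otimes y^\perp$, and $u=0$. Since $y\otimes y+R=|y|^2I$, this triple is feasible, and its cost is $\frac14\|y_d\|_2^2$. □

We close with an example in which the optimal states develop a nonzero Reynolds stress and the wall exerts a torque in the limit.

*Example 5.3.* Let $\Omega$ be the unit disc, $y_d=0$, $f_0=x^\perp$, and $\alpha\ge1$. The uncontrolled circular flow is $(1-|x|^2)x^\perp/(8\nu)$, whose cost is of order $\nu^{-2}$. Put

$$\bar R=\tfrac14(x+x^\perp)\otimes(x+x^\perp),\qquad\bar\varphi=x^\perp\log(1/|x|).$$

Since $\operatorname{div}\bar R=x^\perp+x/2$, the triple $(0,\bar R,0)$ is feasible. Its cost is $\pi/8$.

On the other hand, $A_{\bar\varphi}=(e_r-e_\theta)\otimes(e_r-e_\theta)$ and $\|\bar\varphi\|_*\le2/\mathrm e<\alpha$. Thus $\bar\varphi\in\mathcal K$, and

$$\mathcal D(\bar\varphi)=\int_\Omega|x|^2\log(1/|x|)\,dx=\pi/8.$$

Both are therefore optimal.

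For any solution of $(\mathrm P_0)$, (5.2) gives $\bar u=0$. Testing (5.1) with $\bar y$ shows that $\bar y$ is parallel to $x+x^\perp$. Its stream function $\psi\in H_0^1(\Omega)$ then satisfies $(x+x^\perp)\cdot\nabla\psi=0$. Multiplying by $\psi$ and integrating gives $\psi=0$. By Theorem 4.3, all global minimizers of $(\mathrm P_\nu)$ satisfy

$$\|u_\nu\|_{\mathbf M}\to0,\qquad y_\nu\rightharpoonup0\ \text{ in }L^2(\Omega)^2,\qquad\|y_\nu\|_2^2\to\pi/4.$$
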